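# THE EXACT POWER OF SELECTING SAMPLES AND REFITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common remedy for bad labels leaves a model's training code untouched and wraps it in a loop that picks samples and refits. We determine how much any such loop can guarantee. For every bounded loss and every convex model of label noise, we give a finite-dimensional formula for a number $R^\star$ and prove two results. First, a new selection rule reaches test error $R^\star+\varepsilon$ for every model class and input distribution, with a number of refits that does not depend on the class. Second, reaching $R^\star-\varepsilon$ on all classes takes exponentially many refits, however much data is available.

We then evaluate the formula. For least squares over an arbitrary class, with each label corrupted with probability at most $\eta$, one fit guarantees squared error $4\eta^2$. Keeping the samples of smallest loss does not improve this order, while the optimum is $(4+o(1))\eta^3$. For models with a linear last layer, selection removes systematic label errors completely, but input-dependent errors leave a floor of $\min\{\eta/(1-\eta),1/2\}$. For models that can post-process their output freely, selection attains the information-theoretic limit.

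## 1 INTRODUCTION

The **motivation** for this work is a proposal in *Iteratively Learning from the Best* (ILFB; a later version is Shen & Sanghavi, 2019a). That paper fits a model, keeps the samples of smallest loss, refits, and repeats. Its appeal is generality, since it needs only per-sample losses and a training routine, and its experiments use deep networks. Its theorems, however, concern linear regression and mean estimation with Gaussian data.

This leaves open the question behind the proposal. *Can choosing the training samples protect an arbitrary model from bad labels? If so, how well, and which samples should be chosen?* We answer it for all such procedures at once, including those that use soft weights or replace labels.

**Main idea** Consider a group of inputs that the loop cannot yet tell apart, and the joint law of the true value and the observed label on this group. The loop can weight these samples only by their labels. Suppose that under every such weighting, some constant fits as well as the truth. Then the trainer never has to reveal the truth, and we call the law *hidden*.

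We show that hidden laws are the only obstacle. Our algorithm keeps a belief about this joint law at each input. It selects samples so that, if the belief were right, the truth would beat every constant. It then revises the belief using the refitted model.

### OUR RESULTS AND PAPER OUTLINE

Section 3 gives the setting and the algorithm.

**(1) An exact characterization (Section 4):** The best achievable error is $R^\star$, the largest error forced by a hidden law. A constant number of refits approaches it, and beating it takes exponentially many.

**(2) Regression (Section 5):** We compute $R^\star$ for least squares, and show that the smallest-loss rule does not attain it.

**(3) Classification (Section 6):** Under cross-entropy training, selection can remove class-dependent errors but not input-dependent ones.

**(4) Flexible models (Section 7):** With arbitrary post-processing of the output, selection is as accurate as any learner.

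Table 1: **Optimal worst-case error** at corruption rate $\eta<1/2$. Upper bounds use selection only. Lower bounds also allow relabeling.

| Training loss | The class contains | Label noise | $R^\star$ |
|---|---|---|---|
| squared | the target | input-dependent | $(4+o(1))\eta^3$; equal to $1/4$ for $\eta\ge 1/4$ |
| squared | its affine images | input-dependent | $0$ |
| squared | its affine images | as above, plus noise of size $\sigma$ | $\Theta(\eta^2\sigma)$ for $\eta$ bounded away from $1/2$ |
| cross-entropy | its affine images | class-dependent, known | $\to0$ as the logit range grows |
| logistic | its affine images | input-dependent | $\min\{\eta/(1-\eta),1/2\}$ |
| squared, Brier, logistic | all its post-processings | any convex model | the statistical limit |

Section 8 discusses the scope of the results. All proofs are in the appendices.

## 2 RELATED WORK

**Alternating selection and refitting** Bhatia et al. (2015) and Shen & Sanghavi (2019a;b) analyze the smallest-loss rule for linear and generalized linear models under assumptions on the covariates. Vainsencher et al. (2017) study a soft version. Sever (Diakonikolas et al., 2019b) wraps a general trainer but reads gradients. For linear models with arbitrary covariates, Chen et al. (2021) add a spectral constraint to the selection step and prove a lower bound for convex M-estimators. These works study particular rules, whereas we determine the optimum over all rules.

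**Boosting with noise** The closest earlier work is Kalai & Servedio (2005) and Diakonikolas et al. (2021). For binary labels, they show that black-box boosting can reach the noise rate and in general cannot go below it. Their oracle is a weak classifier assumed to tolerate the noise. Ours minimizes an arbitrary loss that need not be robust. The device of balancing two labels, which we use in Sections 6 and 7, appears in the first of these papers. Bressan et al. (2025) characterize boostability for general losses by the value of a game.

**Reductions to training oracles** Multicalibration and omniprediction turn regression oracles into guarantees for other losses (Gopalan et al., 2022; Globus-Harris et al., 2023). The latter paper refits on subsets of the data for classes closed under affine maps, and our upper bounds for such classes are in the same spirit. Blanc (2026) and Klivans et al. (2026) study optimal robust classification with an oracle for the 0–1 loss. To our knowledge, no earlier work gives matching bounds for a general loss and noise model, or the cubic law.

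**Others** Running an online learner at each example is a known boosting technique (Brukhim et al., 2020). Our trade-off between error and advantage resembles the decision-estimation coefficient of Foster et al. (2021). Natarajan et al. (2013) handle class-dependent noise by changing the loss, while we keep the loss fixed.

## 3 BELIEF-GUIDED REFITTING (BGR)

**Specification** A problem is specified by the following objects.

- Finite sets $\mathcal A$ of *true values* and $\mathcal Y$ of *labels*. We put $J=|\mathcal A||\mathcal Y|\ge2$.
- A continuous *training loss* $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ and *test loss* $e:\mathcal B\times\mathcal A\to[0,1]$, where $\mathcal Z$ and $\mathcal B$ are compact metric spaces.
- A *noise model*: for each $a\in\mathcal A$, a nonempty closed convex set $\mathcal Q_a$ of distributions on $\mathcal Y$.
- A nonempty closed set $\mathcal H$ of *heads*, which are maps $\mathcal A\to\mathcal Z$.

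The heads say in which forms the model can express the truth. A single head means plain realizability, and a linear last layer gives affine heads. An *$r$-net* is a subset $\mathcal H_0\subseteq\mathcal H$ such that every $H\in\mathcal H$ has some $H_0\in\mathcal H_0$ with $|\ell(H(a),y)-\ell(H_0(a),y)|\le r$ for all $a,y$. Let $N(r)<\infty$ be the smallest size of an $r$-net.

**Instances** An instance has an arbitrary input distribution on a domain $\mathcal X$ and a target $f^\star:\mathcal X\to\mathcal A$. The label of $x$ is drawn from some $q_x\in\mathcal Q_{f^\star(x)}$. The *model class* $\mathcal F$ is a set of maps $\mathcal X\to\mathcal Z$ that contains $H\circ f^\star$ for all $H\in\mathcal H$. It has *capacity* $D\ge1$ if, for every finite sequence $(x_i,y_i)_{i\le m}$ and independent random signs $\epsilon_i$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\le m}\epsilon_i\,\ell(f(x_i),y_i)\Big|\le\sqrt{Dm}.$$

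The instance also has a *trainer* with tolerance $\kappa\ge0$. Given labeled points with nonnegative weights summing to one, it returns some $f\in\mathcal F$ whose weighted loss is within $\kappa$ of the infimum. A call to the trainer is a *refit*.

**Wrappers** A wrapper knows the specification and $D$, but not $\mathcal F$ or $f^\star$. It draws samples, makes adaptive refits, and may evaluate the returned models anywhere. Its computation is unrestricted. A *selection* wrapper submits its samples with weights of its choice. A *relabeling* wrapper may also submit each sampled input with any weighted set of labels. The wrapper outputs a map $b:\mathcal X\to\mathcal B$. Its *risk* is $\mathbb E\,e(b(x),f^\star(x))$, averaged over the run and a new input $x$. ILFB is a selection wrapper.

**The number $R^\star$** A *belief* is a law $\pi$ of a pair $(A,Y)\in\mathcal A\times\mathcal Y$ with $\pi(\cdot\mid a)\in\mathcal Q_a$ for every $a$ of positive mass. The beliefs form a compact convex set $\Pi$.

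A *policy* is a nonnegative matrix $W$ with row sums at most one. The entry $W(y,y')$ is the probability that a sample labeled $y$ is submitted with label $y'$. For selection, $W$ must be diagonal. Write $\ell_W(z,y)=\sum_{y'}W(y,y')\ell(z,y')$ and define

$$\mathrm{adv}(\pi;W,H)=\min_{z\in\mathcal Z}\mathbb E_\pi\,\ell_W(z,Y)-\mathbb E_\pi\,\ell_W(H(A),Y),\qquad \mathrm{err}(\pi)=\min_{b\in\mathcal B}\mathbb E_\pi\,e(b,A).$$

Let $\mathrm{adv}(\pi)=\max_{W,H}\mathrm{adv}(\pi;W,H)$. It is nonnegative because $W=0$ is allowed. We call $\pi$ **hidden** if $\mathrm{adv}(\pi)=0$; for example, any belief with constant $A$ is hidden. Finally, set

$$R(\gamma)=\max\{\mathrm{err}(\pi):\pi\in\Pi,\ \mathrm{adv}(\pi)\le\gamma\},\qquad R^\star=R(0).\tag{1}$$

There is one value of $R^\star$ for selection, and one, no larger, for relabeling. The results of Section 4 hold for each.

---

**Algorithm 1** BGR

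1. **input:** $\gamma\in(0,1]$, number of rounds $T$, batch size $m$. Fix a smallest $(\gamma/2)$-net $\mathcal H_0$ and put $\alpha=\frac\gamma3\sqrt{(\ln J)/T}$.
2. **initialize:** fit a model $g_0$ on one batch, and set $U_1(x)=0\in\mathbb R^{\mathcal A\times\mathcal Y}$.
3. **for** $t=1,\dots,T$, perform steps 4–7.
4. For an input $x$, form the belief
$$\pi_t(x)=\arg\max_{\pi\in\Pi}\ \alpha\langle U_t(x),\pi\rangle+\mathrm{Entropy}(\pi).$$
Let $b_t(x)$ attain $\mathrm{err}(\pi_t(x))$. Let $(W_t(x),H_t(x))$ maximize $\mathrm{adv}(\pi_t(x);W,H)$ over policies $W$ and heads $H\in\mathcal H_0$.
5. Draw $m$ fresh samples and start with empty sets $S_H$. For each sample $(x,y)$, put $(x,y')$ in $S_{H_t(x)}$ with probability $W_t(x)(y,y')$, and drop the sample with the remaining probability.
6. For each $H\in\mathcal H_0$, refit on $S_H$ to get $g_{t,H}$, using $g_0$ if $S_H$ is empty.
7. Set $U_{t+1}(x)=U_t(x)+u_t(x)$, where, with $W=W_t(x)$ and $H=H_t(x)$,
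$$u_t(x)(a,y)=e(b_t(x),a)+\tfrac2\gamma\big[\ell_W(H(a),y)-\ell_W(g_{t,H}(x),y)\big].$$
8. **return** $b_t$ for a uniformly random $t\in\{1,\dots,T\}$.

---

**Comments** The tables $U_t(x)$ are computed on demand from the stored models, so they are available at test points. The optimizations in step 4 are convex problems that do not involve the model class. Step 7 penalizes the pairs $(a,y)$ under which the refitted model would have done worse than the truth. Every refit uses an unweighted set of samples.

## 4 BGR IS OPTIMAL AMONG ALL WRAPPERS

**Theorem 1 (upper bound).** *Let $N=N(\gamma/2)$. On every instance of capacity $D$ and tolerance $\kappa$, Algorithm 1 makes at most $NT+1$ refits and has risk at most*

$$R(\gamma)+\frac1\gamma\Big(6\sqrt{\frac{\ln J}{T}}+8\sqrt{\frac{ND}{m}}+2\kappa\Big).$$

A hidden law has *margin* $\beta\ge0$ if $\mathrm{adv}(\pi;W,H)\le-\beta\,\mathbb E\sum_{y'}W(Y,y')$ for all $W$ and $H$. Every hidden law has margin $0$.

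**Theorem 2 (lower bound).** *Let $\pi$ be hidden with margin $\beta$. Let $\kappa\ge0$ satisfy $\omega:=\kappa+\beta>0$, and let $s\ge1$ be an integer. Consider any wrapper that draws at most $n$ samples and makes at most $Q$ refits. There is an instance of capacity $9Js$ and tolerance $\kappa$ on which its risk is at least*

$$\mathrm{err}(\pi)-\big(Q\,N(\omega/2)+1\big)\,e^{-\omega^2s/2}.$$

The bound does not depend on $n$. When the margin is positive, it holds for an exact trainer.

**Corollary 3 (exact power of refitting).** *Fix a specification and $\varepsilon>0$. For every sufficiently small $\kappa>0$:*

*(a) BGR has risk at most $R^\star+\varepsilon$ on all instances of capacity $D$, using $O(1)$ refits and $O(D)$ samples.*

*(b) As $D\to\infty$, any wrapper with risk at most $R^\star-\varepsilon$ on all such instances makes $e^{\Omega(D)}$ refits.*

*The constants depend only on the specification, $\varepsilon$ and $\kappa$.*

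In the applications below, upper bounds on $R(\gamma)$ are proved for selection and lower bounds for relabeling. Each statement therefore holds for both kinds of wrapper.

## 5 BGR FOR REGRESSION

**Statistical setting** Let $\mathcal A=\mathcal Y$ be a finite subset of $[0,1]$ containing $0$ and $1$. Let $\mathcal Z=\mathcal B=[0,1]$, and let both losses be the squared difference. Each label is wrong with probability at most $\eta<1/2$, that is, $\mathcal Q_a=\{q:q(a)\ge1-\eta\}$. The error rate and the wrong value may both depend on the input.

**Theorem 4 (cubic law).** *Let the only head be the identity, so that we assume only $f^\star\in\mathcal F$. For $0<\eta<1/3$,*

$$4\eta^3(1-4\eta^3)\le R^\star\le R(\gamma)\le\frac{4\eta^3}{(1-3\eta)^3}+\frac\gamma\eta .$$

*For $\eta\ge1/4$ we have $R^\star=1/4$, the error of always predicting $1/2$. Except for the value $1/4$ at $\eta=1/4$, these lower bounds come from laws with positive margin.*

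For comparison, a population least-squares fit $g$ satisfies

$$\mathbb E(g-f^\star)^2\le2\,\mathbb E(g-f^\star)(y-f^\star)\le2\eta\,\mathbb E|g-f^\star|,$$

so its error is at most $4\eta^2$. Selection gains one more factor of $\eta$, with polynomially many refits, and cannot gain more. The policy behind the upper bound keeps a sample with a large residual $r$ with probability about $2\eta/|r|$.

We next allow affine heads and noise in the good labels. Let $\mathcal Q_a$ consist of the laws $(1-\eta)q+\eta q'$, where $q$ has mean $a$ and is supported in $[a-\sigma,a+\sigma]$, and $q'$ is arbitrary.

**Theorem 5 (linear last layer).** *Let $\mathcal H$ consist of the affine maps $[0,1]\to[0,1]$. Let $0\le\sigma\le1/4$ and $\nu=1-2\eta>0$. For every $h>0$ with $2\sigma\le\nu h\le1/2$,*

$$R(\gamma)\le\frac{2\eta^2h}{\nu}+\frac{2\sqrt\gamma}{\nu h}.$$

*In particular $R^\star\le4\eta^2\sigma/\nu^2$, and $R^\star=0$ when $\sigma=0$. For a suitable alphabet of at most six points, $R^\star\ge\eta^2\sigma/17$.*

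Here $N(r)=O(r^{-2})$. So for $\sigma=0$, selection reaches error $\varepsilon$ with $\mathrm{poly}(1/\varepsilon,1/\nu)\ln J$ refits, at every rate below $1/2$.

For $\sigma>0$, the label distribution determines the target up to squared error $O(\eta^2\sigma^2)$ (Appendix D), yet wrappers stop at order $\eta^2\sigma$. Chen et al. (2021) found a gap of this kind for convex M-estimators, and overcame it for linear models by a spectral method. Theorem 5 shows that refitting cannot overcome it for general classes.

The smallest-loss rule attains neither the cubic law nor exact recovery.

**Proposition 6 (keeping the best is suboptimal).** *For $0<\eta<1/2$ and $\sigma=0$, there is an instance with an exact trainer and a class closed under all post-processing, with the following property. In the population limit, every iterate of ILFB has squared error at least $\eta^2/34$, for every schedule of retained fractions $\tau_t\in(0,1]$.*

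The reason is that a rare, correctly labeled group can have the largest loss, and is then the first to be discarded.

## 6 BGR FOR CLASSIFICATION WITH LABEL ERROR

**Systematic errors** Let $\mathcal Y=\mathcal B=[K]$. A true value is a score vector $a$ in a finite subset of $[-1,1]^K$. Its class $C(a)$ is the index of its largest coordinate, which exceeds the others by at least $\mu>0$. The test loss is $\mathbf 1\{b\ne C(a)\}$. Models output logits in $[-B,B]^K$ with $B\ge1$, and $\ell$ is the cross-entropy divided by $2B+\ln K$.

Labels are drawn from row $C(a)$ of a known stochastic matrix $P$. We assume $\|P^\top v\|_1\ge\nu\|v\|_1$ for all $v$, with $\nu>0$. The experiments of the ILFB paper use $P=(1-\eta)I+\eta P'$ with $P'$ stochastic, for which $\nu=1-2\eta$ works.

**Theorem 7 (systematic errors can be removed).** *There is a set of affine heads with $N(r)=O(K^4/r)$ for which*

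$$R(\gamma)\le\frac{K^3}{\nu\mu}\sqrt{8(2B+\ln K)\gamma+8Ke^{-B}}.$$

Take $B$ logarithmic in $K/(\nu\mu\varepsilon)$. Then BGR reaches clean error $\varepsilon$ with $\mathrm{poly}(K,1/\nu,1/\mu,1/\varepsilon)\ln J$ refits. This holds for every input distribution and every architecture with a linear last layer that can express the target.

**Input-dependent errors** Now let $\mathcal Y=\mathcal B=\{\pm1\}$, and let $\mathcal A$ be a finite subset of $[-1,1]\setminus\{0\}$. The test loss is $\mathbf 1\{b\neq\mathrm{sign}\,a\}$. We use the normalized logistic loss on $[-B,B]$, all affine heads, and $\mathcal Q_a=\{q:q(\mathrm{sign}\,a)\ge1-\eta\}$.

**Theorem 8 (input-dependent errors cannot be removed).** *For $0<\eta<1/2$,*

$$\sup_{\mathcal A}R^\star=\min\Big\{\frac\eta{1-\eta},\ \frac12\Big\}.$$

Thus from $\eta=1/3$ onward, no wrapper with subexponentially many refits beats a coin flip uniformly over targets. The theorem is an unconditional black-box counterpart of the barrier for halfspaces with Massart noise (Diakonikolas et al., 2019a; Nasser & Tiegel, 2022).

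## 7 BGR FOR MODELS WITH FLEXIBLE HEADS

**Statistical setting** The noise model and test loss are arbitrary, and $\mathcal H$ contains all maps $\mathcal A\to\mathcal Z$. This describes a network with a sufficiently wide hidden layer above the part that computes the target.

Call $\ell$ *responsive* if, for $y\ne y'$ and unequal $c,c'\ge0$, no minimizer of $\ell(\cdot,y)+\ell(\cdot,y')$ also minimizes $c\,\ell(\cdot,y)+c'\ell(\cdot,y')$. The squared, Brier and binary logistic losses are responsive.

**Theorem 9 (selection attains the statistical limit).** *If $\ell$ is responsive, a belief is hidden exactly when $A$ and $Y$ are independent. No learner has worst-case risk below $R^\star$, even if it knows $\mathcal F$ and has unlimited data and computation.*

With Corollary 3, this gives a positive answer to our opening question for flexible models. Under every convex noise model, choosing training sets for an ordinary trainer is minimax optimal.

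## 8 DISCUSSION

The power of a wrapper is governed by formula (1), in which neither the input distribution nor the size of the model appears. We close with four remarks on scope.

*(1)* The lower bound is a worst case over classes and input distributions. A particular model can do better, as linear regression with Gaussian inputs does.

*(2)* Theorem 1 uses only that each refit competes with the functions $H\circ f^\star$. This also covers real-valued regression with $\sigma=0$. Rounding the labels and the target to a grid of mesh $\rho$ adds $2\rho$ to $\kappa$ and gives $\ln J=O(\ln(1/\rho))$.

*(3)* BGR outputs an ensemble and uses fresh batches. Its own computation grows with $J$, which is large for vector-valued scores. We have not optimized the polynomial factors or tested the method empirically.

*(4)* We treat bad labels only. Corrupted features, unsupervised learning, and wrappers that read gradients or submit synthetic inputs are outside the model.

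## A THE GENERAL THEOREMS

### A.1 PROOF OF THEOREM 1

We use the regret bound for follow-the-regularized-leader (Shalev-Shwartz, 2012, Theorem 2.11), with entropy as the regularizer.

**Fact.** *Let $\Pi$ be a closed convex set of distributions on $J$ points, and let $\|u_t\|_\infty\le G$. Let $\pi_t$ maximize $\alpha\langle\sum_{i<t}u_i,\pi\rangle+\mathrm{Entropy}(\pi)$ over $\Pi$. Then for every $\pi\in\Pi$,*

$$\sum_{t\le T}\langle u_t,\pi-\pi_t\rangle\le\frac{\ln J}\alpha+\alpha TG^2 .$$

**Step I: the payoff under the belief.** Fix $x$ and $t$, and write $\pi,W,H$ for $\pi_t(x),W_t(x),H_t(x)$. Since $\mathcal H_0$ is a $(\gamma/2)$-net and the zero policy is allowed,

$$\mathrm{adv}(\pi;W,H)\ge\max\{0,\ \mathrm{adv}(\pi)-\gamma/2\}.$$

Whatever the trainer returns, $g_{t,H}(x)$ is a single point of $\mathcal Z$. Hence

$$\langle u_t(x),\pi\rangle\le\mathrm{err}(\pi)-\tfrac2\gamma\,\mathrm{adv}(\pi;W,H)\le R(\gamma).$$

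For the last inequality there are two cases. If $\mathrm{adv}(\pi)\le\gamma$, then $\mathrm{err}(\pi)\le R(\gamma)$. Otherwise the subtracted term is at least $1\ge \mathrm{err}(\pi)$.

**Step II: from the belief to the truth.** The true law at $x$ is $\pi^\star(x)=\delta_{f^\star(x)}\otimes q_x$, which lies in $\Pi$. Also $\|u_t(x)\|_\infty\le3/\gamma$. The Fact and Step I give, for every $x$ and every run,

$$\frac1T\sum_t\langle u_t(x),\pi^\star(x)\rangle\le R(\gamma)+\frac6\gamma\sqrt{\frac{\ln J}T}.\tag{2}$$

**Step III: the trainer's guarantee.** Fix $t$ and condition on the earlier rounds. For $H\in\mathcal H_0$, let

$$L_H(f)=\mathbb E\big[\mathbf 1\{H_t(x)=H\}\,\ell_{W_t(x)}(f(x),y)\big],\qquad \hat L_H(f)=\frac1m\sum_{(x,y')\in S_H}\ell(f(x),y').$$

Then $\hat L_H(f)$ is an average of $m$ i.i.d. terms with mean $L_H(f)$. By symmetrization, the capacity bound and Cauchy–Schwarz,

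$$\sum_H\mathbb E\sup_{f\in\mathcal F}|\hat L_H(f)-L_H(f)|\le\frac2m\,\mathbb E\sum_H\sqrt{D|S_H|}\le2\sqrt{\frac{ND}m}.$$

Since $H\circ f^\star\in\mathcal F$, we have $\hat L_H(g_{t,H})\le\hat L_H(H\circ f^\star)+\kappa|S_H|/m$. This also holds when $S_H$ is empty. Therefore

$$\mathbb E\sum_H\big[L_H(g_{t,H})-L_H(H\circ f^\star)\big]\le\kappa+4\sqrt{ND/m}.\tag{3}$$

**Putting the steps together.** By the definition of $u_t$,

$$\mathbb E_x\,e(b_t(x),f^\star(x))=\mathbb E_x\langle u_t(x),\pi^\star(x)\rangle+\frac2\gamma\sum_H\big[L_H(g_{t,H})-L_H(H\circ f^\star)\big].$$

Average over $t$ and over the run, and apply (2) and (3). ∎

### A.2 PROOF OF THEOREM 2

**The instance.** Let $x$ be uniform on $[M]$, with $M$ so large that $(n^2+n)/M\le e^{-\omega^2s/2}$. Draw the values $f^\star(x)$ independently from the law of $A$ under $\pi$, and set $q_x=\pi(\cdot\mid f^\star(x))$. Let $\mathcal G$ be the set of maps $[M]\to\mathcal Z$ that are constant outside some $s$ points. Put

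$$\mathcal F=\mathcal G\cup\{H\circ f^\star:H\in\mathcal H\}.$$

The *blind* trainer returns an exact minimizer over $\mathcal G$, chosen by a rule that depends only on the query. The *real* trainer returns the blind answer whenever that answer is $\kappa$-optimal in $\mathcal F$. Otherwise it returns an exact minimizer over $\mathcal F$.

**Capacity.** Given a sequence of $m$ points, let $Z_{x,y}$ be the sum of the signs of those equal to $(x,y)$. For $g\in\mathcal G$, separating the constant from the exceptional inputs gives

$$\Big|\sum_i\epsilon_i\ell(g(x_i),y_i)\Big|\le\sum_y\Big|\sum_xZ_{x,y}\Big|+\Big(s|\mathcal Y|\sum_{x,y}Z_{x,y}^2\Big)^{1/2}.$$

For $H\circ f^\star$, the corresponding bound is $\sum_{a,y}|\sum_{x:f^\star(x)=a}Z_{x,y}|$. Each of these three terms has expectation at most $\sqrt{Jsm}$. So $\mathcal F$ has capacity $9Js$.

**A consequence of being hidden.** Run the wrapper against the blind trainer. Condition on its coins and on the samples $(x_i,y_i)_{i\le n}$, and assume that the $x_i$ are distinct. The queries are now fixed. The values $A_i=f^\star(x_i)$ are independent, with laws $\pi(\cdot\mid Y=y_i)$.

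Consider one query. Let $v_i(y')$ be its weight on $(x_i,y')$, and let $v_i=\sum_{y'}v_i(y')$. Discard the indices with $v_i=0$, and set

$$\phi_i(z)=\frac1{v_i}\sum_{y'}v_i(y')\,\ell(z,y')\in[0,1].$$

For every index set $I$ and every head $H$,

$$\min_z\sum_{i\in I}v_i\phi_i(z)\le\sum_{i\in I}v_i\big(\mathbb E\,\phi_i(H(A_i))-\beta\big).\tag{4}$$

Indeed, (4) is the margin condition for the policy

$$W(y,y')=\frac{c}{\pi(Y=y)}\sum_{i\in I:\,y_i=y}v_i(y'),$$

with $c>0$ small and with zero rows for labels of zero mass. For a selection wrapper this policy is diagonal.

**The blind answer is almost always acceptable.** If at most $s$ indices remain, some member of $\mathcal G$ minimizes every $\phi_i$, so the blind answer is optimal.

Otherwise, order the weights so that $v_1\ge v_2\ge\cdots$. Define $g\in\mathcal G$ as follows. At $x_i$ with $i\le s$, it minimizes $\phi_i$. Elsewhere, it equals a constant minimizing $\sum_{i>s}v_i\phi_i$. Put

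$$\Delta_i=\phi_i(H(A_i))-\phi_i(g(x_i)),\qquad \bar v_i=\min\{v_i,v_s\},\qquad V=\sum_i\bar v_i\le1 .$$

We have three facts.

- Since $\Delta_i\ge0$ for $i\le s$, we have $\sum_iv_i\Delta_i\ge\sum_i\bar v_i\Delta_i$.
- Applying (4) to each singleton $\{i\}$ with $i\le s$, and to $\{i>s\}$, gives $\mathbb E\sum_i\bar v_i\Delta_i\ge\beta V$.
- Since $V\ge sv_s$, we have $\sum_i\bar v_i^2\le v_sV\le V^2/s$.

The $\Delta_i$ are independent, and each lies in an interval of length one. By Hoeffding's inequality, for a fixed head,

$$\Pr\Big[\sum_i\bar v_i\Delta_i<\beta V-\frac{\omega V}2\Big]\le e^{-\omega^2s/2}.$$

Take a union bound over an $(\omega/2)$-net. Except with probability $N(\omega/2)e^{-\omega^2s/2}$, every head satisfies

$$\sum_iv_i\Delta_i\ge\sum_i\bar v_i\Delta_i\ge(\beta-\omega)V\ge-\kappa.$$

The blind answer is optimal in $\mathcal G$, and so at least as good as $g$. It is therefore $\kappa$-optimal in $\mathcal F$.

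**Conclusion.** The real and blind runs coincide except with probability $n^2/M+QN(\omega/2)e^{-\omega^2s/2}$. In the blind run, given the sample, the output is independent of the values of $f^\star$ off the sample. Its risk is thus at least $\mathrm{err}(\pi)-n/M$. This proves the bound on average over $f^\star$, and hence for some fixed $f^\star$. ∎

### A.3 PROOF OF COROLLARY 3

The functions $\mathrm{adv}$ and $\mathrm{err}$ are Lipschitz on the compact set $\Pi$, so $R(\gamma)\downarrow R^\star$ as $\gamma\downarrow0$. For (a), choose $\gamma$ with $R(\gamma)\le R^\star+\varepsilon/2$ and apply Theorem 1. For (b), apply Theorem 2 to a maximizer in (1) at $\gamma=0$, with $\beta=0$ and $s=\lfloor D/(9J)\rfloor$. ∎

## B REGRESSION

**Helpful facts** Suppose the loss is convex in the prediction, the heads are affine, and $\mathbb E[A\mid Y]$ is constant. Then Jensen's inequality gives

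$$\mathbb E\,\ell_W(H(A),Y)\ge\mathbb E\,\ell_W\big(\mathbb E H(A),Y\big),\tag{5}$$

so the belief is hidden, even for relabeling.

Both upper bounds use the same policy. Given $\pi$ and $h>0$, let $\psi(r)$ be $r$ clipped to $[-h,h]$. By continuity there is $c\in[0,1]$ with $\mathbb E\,\psi(Y-c)=0$. Keep a label $y$ with probability $w(y)=\min\{1,h/|y-c|\}$. Since $w(y)(y-c)=\psi(y-c)$, the best constant under this policy is $c$.

Write $\delta=A-c$ and $r=Y-c$, so that $\mathrm{err}(\pi)=\mathrm{Var}(A)\le\mathbb E\delta^2$. For $\lambda\in[0,1]$, the head $a\mapsto c+\lambda(a-c)$ has advantage

$$\mathbb E\big[2\lambda\delta\,\psi(r)-\lambda^2w(Y)\delta^2\big].\tag{6}$$

### B.1 PROOF OF THEOREM 4

**Upper bound.** Take $\lambda=1$ and $h=2\eta/(1-3\eta)$. For a correct label, $r=\delta$ and the integrand in (6) equals $\min\{\delta^2,h|\delta|\}$. For any label it is at least $-2h|\delta|-\delta^2$. So $\mathrm{adv}(\pi)\ge\mathbb E\,\Phi(|\delta|)$, where

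$$\Phi(t)=(1-\eta)\min\{t^2,ht\}-2\eta ht-\eta t^2 .$$

For $h\le t\le1$, we have $\Phi(t)=2\eta t-\eta t^2\ge\eta t^2$. For $t\le h$,

$$\Phi(t)-\eta t^2=(1-3\eta)t^2-2\eta ht\ge-\frac{\eta^2h^2}{1-3\eta}.$$

Thus $\eta\,\mathbb E\delta^2\le\mathrm{adv}(\pi)+4\eta^4/(1-3\eta)^3$, as claimed.

**Lower bound.** Let $A\in\{0,1\}$ have mean $p$, and flip it with probability $\eta$ to get $Y$. Put

$$u=\Pr[A=1\mid Y=0],\qquad v=\Pr[A=0\mid Y=1].$$

Suppose $\sqrt u+\sqrt v>1$, and choose $c\in[0,1]$ with $c^2<u$ and $(1-c)^2<v$. For either observed label $y$, the quantity

$$\mathbb E[(A-y')^2\mid Y=y]-(c-y')^2$$

is affine in the submitted label $y'$. It is at least $u-c^2$ at $y'=0$, and at least $v-(1-c)^2$ at $y'=1$. So the belief is hidden for relabeling, with positive margin. If $\sqrt u+\sqrt v=1$, the same argument shows that it is hidden.

Take $p=4\eta^3\le\eta$. Then $u\ge p\eta=4\eta^4$ and $v\ge1/(1+p/\eta)=1/(1+4\eta^2)$. Hence $\sqrt u\ge2\eta^2$ and $\sqrt v>1-2\eta^2$. The belief is therefore hidden with positive margin, and its error is $p(1-p)$.

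For $\eta\ge1/4$, take $p=1/2$, so that $u=v=\eta$. This belief is hidden, with positive margin if $\eta>1/4$. Its error is $1/4$, the largest possible variance on $[0,1]$. ∎

### B.2 PROOF OF THEOREM 5

**Upper bound.** Let $G=\mathbb E\,\delta\psi(r)\le1$. If $G>0$, then (6) with $\lambda=G$ gives $\mathrm{adv}(\pi)\ge G^2$. So $G\le\sqrt{\mathrm{adv}(\pi)}$ in all cases.

Given $A$, a good label has $r=\delta+\xi$ with $\mathbb E\xi=0$ and $|\xi|\le\sigma$. The map $t\mapsto\mathbb E\,\psi(t+\xi)$ is nondecreasing, and equals $t$ for $|t|\le h-\sigma$. Hence

$$\mathbb E[\delta\psi(r)\mid A]\ge(1-\eta)|\delta|\min\{|\delta|,h-\sigma\}-\eta h|\delta|.$$

If $|\delta|>h-\sigma$, the right side is at least $(\nu h-\sigma)|\delta|\ge\nu h\delta^2/2$. Otherwise it is at least

$$\delta^2/2-\eta h|\delta|\ge\delta^2/4-\eta^2h^2.$$

Since $\nu h/2\le1/4$, we get $G\ge(\nu h/2)\,\mathbb E\delta^2-\eta^2h^2$, which gives the bound on $R(\gamma)$. For $R^\star$, take $h=2\sigma/\nu$, or let $h\to0$ if $\sigma=0$.

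**Lower bound.** Assume $\eta,\sigma>0$, and shift all values by $-1/2$. Put

$$s=\frac\sigma2,\qquad t=\frac{\eta s}{2(1-\eta)},\qquad p=\frac{\eta t}{1+\eta t}.$$

We define a law that is symmetric under $(A,Y)\mapsto(-A,-Y)$. With probability $p$, we have $A=\pm1/2$ and $Y=A$. Otherwise $A=\pm t$. Given $A=t$:

- With probability $1-\eta$ the label is good, and equals $\pm s$ with probabilities $(1\pm t/s)/2$.
- With probability $\eta$ it is uniform on $\{-s,-1/2\}$.

Good labels have mean $A$ and lie within $\sigma$ of it, so this law is a belief. Moreover,

$$\mathbb E[A;\,Y=s]=\frac{1-p}2\,t\Big(\frac{(1-\eta)t}s-\frac\eta2\Big)=0,\qquad \mathbb E[A;\,Y=\tfrac12]=\frac p4-\frac{(1-p)\eta t}4=0 .$$

By symmetry $\mathbb E[A\mid Y]=0$, so the belief is hidden by (5). Finally, $t\ge\eta\sigma/4$ and $\eta t\le1/32$, so $\mathrm{Var}(A)\ge p/4\ge\eta^2\sigma/17$. ∎

### B.3 PROOF OF PROPOSITION 6

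Let $p=\eta^2/32$. The inputs $1,2,3$ have masses $1/2$, $1/2-p$, $p$, and true values $0,0,1$. At input $1$ the label is replaced by $1/2$ with probability $\eta$. All other labels are correct. The class consists of the maps into $[0,1]$ with $f(1)=f(2)$ (type I) or $f(2)=f(3)$ (type II). It contains $f^\star$ and is closed under post-processing.

We show by induction that every iterate has $f(1)\le1/2$ and $f(2)=f(3)\le2p$. Under such a model, samples at input $3$ have loss above $1/4$, and all others have loss at most $1/4$. So the next selected set is of one of two kinds.

*It omits input $3$.* Fitting the mean selected label at input $1$ (or $0$ if there is none), and the value $0$ at inputs $2$ and $3$, is an exact minimizer. Let the trainer return it.

*It contains all of inputs $1$ and $2$, and mass $p'\le p$ of input $3$.* This case includes the initial fit. Measure the unnormalized loss in excess of the unconstrained fit. The best type II model has excess at most $p$. Every type I model has excess at least

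$$\frac{\frac12(\frac12-p)}{1-p}\Big(\frac\eta2\Big)^2\ge\frac{\eta^2}{20}>p.$$

So the minimizer has $f(1)=\eta/2$ and $f(2)=f(3)=p'/(1/2-p+p')\le2p$.

Every iterate therefore has error at least $p(1-2p)^2\ge\eta^2/34$. ∎

## C CLASSIFICATION

### C.1 PROOF OF THEOREM 7

For classes $j\ne l$, let $u(a)=(a_j-a_l)/2\in[-1,1]$. For labels $y\ne y'$ and $\lambda\in[-1,1]$, consider the head with logit $\lambda u/2$ at $y$, logit $-\lambda u/2$ at $y'$, and $-B$ elsewhere. Let $\mathcal H$ be the set of these heads. The loss is Lipschitz in $\lambda$, so $N(r)=O(K^4/r)$.

**Step I: small advantage gives small covariances.** Let $\mathrm{adv}(\pi)\le\gamma$, and write $\pi_y=\Pr[Y=y]$. For two labels of positive mass, put $\Delta_{yy'}=\mathbb E[u\mid Y=y]-\mathbb E[u\mid Y=y']$. Keep $y$ with probability $\pi_{y'}$, keep $y'$ with probability $\pi_y$, and drop the other labels. Each of the two labels then has mass $\pi_y\pi_{y'}$.

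Every constant has weighted cross-entropy at least $2\pi_y\pi_{y'}\ln2$. By the inequality $\ln(1+e^{-t})\le\ln2-t/2+t^2/8$, our head has weighted cross-entropy at most

$$\pi_y\pi_{y'}\big(2\ln2-\lambda\Delta_{yy'}/2+\lambda^2/4+Ke^{-B}\big).$$

Choosing $\lambda=\Delta_{yy'}/2$ yields

$$\pi_y\pi_{y'}\Delta_{yy'}^2\le\rho^2:=8(2B+\ln K)\gamma+8Ke^{-B}.$$

Since $\mathrm{Cov}(u,\mathbf 1\{Y=y\})=\sum_{y'}\pi_y\pi_{y'}\Delta_{yy'}$, it follows that

$$\sum_y|\mathrm{Cov}(u,\mathbf 1\{Y=y\})|\le\rho\Big(\sum_y\sqrt{\pi_y}\Big)^2\le K\rho .$$

**Step II: small covariances leave one dominant class.** Let $v_k=\mathrm{Cov}(u,\mathbf 1\{C(A)=k\})$ and $p_k=\Pr[C(A)=k]$. The vector of covariances in Step I is $P^\top v$, so $\|v\|_1\le K\rho/\nu$. Also $u\ge\mu/2$ on class $j$ and $u\le-\mu/2$ on class $l$. Hence

$$\mu\,p_jp_l\le p_lv_j-p_jv_l\le K\rho/\nu.$$

This holds for every pair $j\neq l$, so

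$$\mathrm{err}(\pi)=1-\max_kp_k\le\sum_{j\ne l}p_jp_l\le \frac{K^3\rho}{\nu\mu}.\qquad∎$$

### C.2 PROOF OF THEOREM 8

**Upper bound.** Let $\pi$ be hidden. If both labels have positive mass, balance them as in Appendix C.1. The best constant is then $0$. The head $a\mapsto\lambda a$ cannot improve on it for small $\lambda$ of either sign, which forces $\mathbb E[A\mid Y=1]=\mathbb E[A\mid Y=-1]$. So $\mathrm{Cov}(A,Y)=0$, which also holds if $Y$ is constant. Consequently

$$(1-2\eta)\,\mathbb E|A|\le\mathbb E[AY]=\mathbb EA\,\mathbb EY\le\mathbb E|A|\,|\mathbb EY|.$$

Thus $|\mathbb EY|\ge1-2\eta$, and some label, say $-1$, has probability at most $\eta$. Its probability is also at least $(1-\eta)\Pr[A<0]$. So $\mathrm{err}(\pi)\le\eta/(1-\eta)$, and trivially $\mathrm{err}(\pi)\le1/2$.

**Lower bound.** Fix $0<p<\min\{\eta/(1-\eta),1/2\}$ and $q\in(0,1)$. Let $A$ take the values $1,\mu,-\mu$ with probabilities $q$, $(1-q)(1-p)$, $(1-q)p$. Flip the label with probability $\theta\eta$ when $A\in\{1,-\mu\}$, and never when $A=\mu$.

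At $\theta=0$ we have $\mathrm{Cov}(A,Y)>0$. At $\theta=1$,

$$\lim_{\mu\to0}\mathrm{Cov}(A,Y)=2q(1-q)\big(p(1-\eta)-\eta\big)<0 .$$

So for small $\mu$, some $\theta\in(0,1)$ makes the covariance zero. Since $Y$ is binary, $\mathbb E[A\mid Y]$ is then constant, and the belief is hidden by (5). Its error is $(1-q)p$. Let $q\to0$, and let $p$ tend to its upper limit. ∎

## D FLEXIBLE HEADS

**Proof of Theorem 9.** If $A$ and $Y$ are independent, then $\mathbb E\,\ell_W(H(A),Y)$ is an average of losses of constants. So the belief is hidden.

Conversely, let $\pi$ be hidden, and balance two labels $y\ne y'$ of positive mass. A best constant $z$ minimizes $\ell(\cdot,y)+\ell(\cdot,y')$. No head improves on it, and a head may choose its value separately for each $a$. So for every $a$, the point $z$ also minimizes

$$\pi(a\mid y)\,\ell(\cdot,y)+\pi(a\mid y')\,\ell(\cdot,y').$$

Responsiveness forces $\pi(a\mid y)=\pi(a\mid y')$. Hence $A$ and $Y$ are independent.

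Now take a hidden $\pi$ with $\mathrm{err}(\pi)=R^\star$. Let $\mathcal F$ consist of the constant maps. Let $f^\star$ be a constant drawn from the law of $A$, and draw all labels from the law of $Y$. By independence this is a valid instance, and the data are independent of $f^\star$. So every learner has average risk at least $R^\star$. ∎

**The statistical limit in Theorem 5.** Suppose one label distribution lies in both $\mathcal Q_a$ and $\mathcal Q_{a'}$. The two good parts are then within total variation distance $\eta/(1-\eta)<1$. Their supports therefore meet, and together lie in an interval of length $4\sigma$. So $|a-a'|\le4\sigma\eta/(1-\eta)$, which gives the bound $O(\eta^2\sigma^2)$ quoted in Section 5.
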